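\documentclass[twoside,11pt,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\R}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\renewenvironment{proof}{\noindent{\bf Proof:} }{\hfill $\square$ \\}

\begin{document}

\thispagestyle{empty}
\begin{center}
{\Large \sc The moment problem for log Gaussian Cox processes}\\[.4in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
We show that a log Gaussian Cox process is not determined by its $n$-point
correlation functions, not even among stationary ergodic point processes,
whenever the spectrum of its Gaussian field is bounded away from zero near the
origin. This covers all non-negative integrable covariance functions. If the
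spectrum decays at most exponentially, the second process may be taken to be a
Cox process. If it decays at most polynomially, the same correlation functions
are compatible with arbitrarily large values of the $J$-function as the
intensity grows. In contrast, band-limited models of small variance are
determined by their correlation functions within the class of Cox
processes.\\[0.2in]

\noindent
{\em Keywords \& Phrases:}
empty space function, generating functional, intensity-reweighted moment
stationarity, $J$-function, log Gaussian Cox process, moment problem,
product density.

\noindent
{\em 2020 Mathematics Subject Classification:}
60G55, 60G60, 44A60, 62M30.
}
\end{verse}

\section{Introduction}

Much of the theory of inhomogeneous point processes is phrased in terms of
moments. Building on the second order theory of \cite{BMW00}, Van Lieshout
\cite{Lies11} extended the $J$-function of \cite{LB96} to point processes whose
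$n$-point correlation functions are translation invariant. The extension is a
power series whose coefficients are integrals of these functions. Under a
growth condition, it equals a ratio of generating functionals.

The principal clustered model with translation invariant correlation functions
is the log Gaussian Cox process \cite{CJ91,MSW98}. Its correlation functions are
known in closed form, but they grow so fast that the series diverges. One may
hope that this is a defect of the series only, and that the correlation
functions still determine the process and hence its summary statistics.
Coeurjolly {\em et al.\/} \cite{CMW17} met the same question in their study of
Palm distributions and could not verify a sufficient condition for any of the
covariance models they tried.

The purpose of this paper is to answer the question. The answer is negative as
soon as the Gaussian field has some power at all low frequencies: there is a
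second stationary point process with the same correlation functions of all
orders and a strictly smaller empty space function. For Mat\'ern covariances
the correlation functions do not even determine whether the $J$-function lies
below or above one. These facts do not follow from the indeterminacy of the
lognormal distribution. Indeed, we also exhibit lognormal fields that
{\em are\/} determined by their moments.

Section~\ref{S:prelim} sets up notation and Section~\ref{S:moment} reviews
earlier work. In Section~\ref{S:bumps} we decompose a Gaussian field into a
background and independent heavy-tailed bumps. The main theorem is proved in
Section~\ref{S:main}. Section~\ref{S:J} deals with the $J$-function and
Section~\ref{S:cox} with the moment problem for Cox processes. We apply the
results to common covariance models in Section~\ref{S:theo} and end with some
open problems.

\section{Preliminaries and notation}
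\label{S:prelim}

Let $X$ be a simple point process on $\R^d$. Its {\em product densities\/}
$\rho^{(n)}$ are the Lebesgue densities of its factorial moment measures.
Knowing them is the same as knowing the intensity function and the $n$-point
correlation functions $\xi_n$. By a {\em test function\/} we mean a measurable
$u:\R^d\to[0,1]$ with bounded support and $\int u>0$. The {\em generating
functional\/} of $X$ is
\[
G(1-u)=\EE\left[\prod_{x\in X}(1-u(x))\right].
\]
For stationary $X$ with reduced Palm distribution $\PP^{!0}$, the empty space
function and the $J$-function are
\[
F(t)=\PP(X\cap B(0,t)\neq\emptyset), \qquad
J(t)=\frac{\PP^{!0}(X\cap B(0,t)=\emptyset)}{1-F(t)},
\]
where $B(0,t)$ is the closed ball of radius $t$. See \cite{DVJ} for background.

Throughout, $Z$ is a centred stationary Gaussian field on $\R^d$ with continuous
sample paths, covariance function $c(x)=\int e^{i\omega\cdot x}\mu(d\omega)$ and
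variance $\sigma^2=c(0)>0$. The {\em log Gaussian Cox process\/} $X$ of
intensity $\lambda>0$ is, given $Z$, a Poisson process with intensity function
$\Lambda=\lambda\exp(Z-\sigma^2/2)$. By \cite{MSW98},
\begin{equation}
\label{e:rho}
\rho^{(n)}(x_1,\dots,x_n)=\lambda^n\exp\left[\sum_{i<j}c(x_i-x_j)\right].
\end{equation}
We shall use three increasingly strong conditions on the spectral measure
$\mu$. For some $a,b>0$,
\begin{itemize}
\item[(A)] $\mu(d\omega)\geq a\,d\omega$ on a neighbourhood of the origin;
\item[(B)] $\mu(d\omega)\geq a\,e^{-b|\omega|}\,d\omega$ on $\R^d$;
\item[(C)] $\mu(d\omega)\geq a\,(1+|\omega|)^{-b}\,d\omega$ on $\R^d$.
\end{itemize}

Call a real, even function $\kappa\in L^2(\R^d)$ {\em admissible\/} if its
Fourier transform satisfies
$(2\pi)^{-d}\hat\kappa(\omega)^2d\omega\leq\mu(d\omega)$. In that case we may
write $Z=\kappa*W+Z_2$, where $W$ is white noise and $Z_2$ is an independent
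stationary Gaussian field. A subset of $\R^d$ is {\em separated\/} if its points
are at least a unit distance apart. The letter $C$ denotes constants that may
change from line to line, and $f\asymp g$ means that $f/C\leq g\leq Cf$.

\section{Moment problems}
\label{S:moment}

\begin{defn}
A {\em twin\/} of $X$ is a point process $X'$ whose product densities of all
orders are given by (\ref{e:rho}) and whose distribution differs from that of
$X$. Its characteristics are denoted by $G'$, $F'$ and $J'$.
\end{defn}

Product densities determine a point process if they grow slowly enough
\cite{Lena73,Zess83}. Those in (\ref{e:rho}) do not: on a small ball they exceed
$\lambda^n\exp(\sigma^2n(n-1)/4)$. If $c\geq0$, the $\xi_n$ grow at a similar
rate, because $\xi_n$ is the sum over connected graphs of the products of
$e^{c(x_i-x_j)}-1$ along the edges. The series
\[
1+\sum_{n=1}^\infty\frac{(-\lambda)^n}{n!}\int_{B(0,t)}\cdots\int_{B(0,t)}
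\xi_{n+1}(0,x_1,\dots,x_n)\,dx_1\cdots dx_n
\]
that defines $J_{\rm inhom}(t)$ in \cite{Lies11} then diverges for every $t>0$.
Of course, fast growth by itself does not imply that a twin exists.

The lognormal distribution is a classical example of an indeterminate moment
problem \cite{Heyd63}. Coles and Jones \cite{CJ91} drew attention to its
relevance in cosmology, and Carron and Neyrinck \cite{CN12} constructed explicit
alternatives to a lognormal field sampled at finitely many locations. Their
continuous family multiplies the Gaussian density by
$1+\epsilon\sin(\pi\langle Z,k\rangle)$ for an integer-valued element $k$ of the
Cameron--Martin space. For a continuous field on $\R^d$ such a $k$ is constant,
and for an ergodic field it is zero, so this construction is not available to
us. Theorem~\ref{t:det} below shows that the obstacle is real. A related
question on geometric Brownian motion, raised in \cite{FL16}, is not considered
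here. For processes that agree up to second order only, see \cite{BS84}.

\section{Hidden bumps}
\label{S:bumps}

We start from a discrete indeterminate moment problem. The identities
(\ref{e:null}) are classical; the proof given here also yields a sign that will
be useful.

\begin{prop}
\label{p:w}
Let $w_0=1$ and $w_m=4\pi(-1)^m m/\sinh(\pi m)$ for $m\geq1$. Then
\begin{equation}
\label{e:null}
\sum_{m=0}^\infty w_m\,m^{4n}=0, \qquad n=0,1,2,\dots
\end{equation}
(with $0^0=1$), and $\vartheta(s)=\sum_m w_m e^{-sm^4}$ is strictly positive and
non-decreasing on $(0,\infty)$.
\end{prop}

\begin{proof}
Let $S_N$ be the sum of independent exponential variables with rates
$1^4,\dots,N^4$. Then $\PP(S_N\leq s)=1+\sum_{m=1}^N w_{m,N}e^{-sm^4}$, where
\[
w_{m,N}=-\prod_{1\leq j\leq N,\;j\neq m}(1-m^4/j^4)^{-1}.
\]
By the product formulae for $\sin$ and $\sinh$, $w_{m,N}\to w_m$, and
$|w_{m,N}|\leq|w_m|$. Hence $\vartheta$ is the distribution function of
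$S_\infty$, whose support contains zero. Moreover
$\vartheta(s)\leq\PP(S_N\leq s)=O(s^N)$ for every $N$. All right derivatives of
$\vartheta$ at zero therefore vanish, which is (\ref{e:null}).
\end{proof}

Write $\pi^{\rm odd}$ and $\pi^{\rm even}$ for the probability distributions
proportional to $|w_m|$ on the odd and on the even $m\geq0$. By (\ref{e:null})
they have the same normalising constant and give $m^4$ the same moments.

The next result finds independent bumps inside $Z$. It combines the
Cameron--Martin formula with the splitting technique of \cite{Numm78}.

\begin{prop}
\label{p:bumps}
Let $\kappa$ be admissible and let $M\geq0$ be an integer-valued random variable
with $\EE e^M<\infty$. For $m$ in the support of $M$, let $k_m=\kappa*\phi_m$
satisfy
\begin{equation}
\label{e:size}
\int\phi_m(x)^2(1+|x|)^{2d+2}dx\leq C_1(1+m)^{1/2}, \qquad
|k_m(x)|\leq\frac{C_1(1+m)^4}{(1+|x|)^{d+1}}.
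\end{equation}
Then for every separated set $Y$ one can realise $Z$ as
\begin{equation}
\label{e:split}
Z=Z^\circ+\sum_{y\in Y}\iota_y\,k_{M_y}(\cdot-y).
\end{equation}
Here the $\iota_y$ are i.i.d.\ Bernoulli variables, and the $M_y$ are i.i.d.\
copies of $M$ that are independent of $(Z^\circ,(\iota_y)_y)$. We have
$\PP(\iota_y=1)\geq p_0$ for some $p_0>0$ that depends only on $d$, $C_1$ and the
law of $M$. For each $y$, the law of $Z-\iota_yk_{M_y}(\cdot-y)$ is at most twice
that of $Z$.
\end{prop}

\begin{proof}
Let $\eta(x)=\eta_0(1+|x|)^{-d-1}$ with $\eta_0>0$ so small that
$\sum_{y\in Y}\eta(\cdot-y)^2\leq1$ for all separated $Y$. Put $f_m=\phi_m/\eta$
and, for a white noise $W$,
\[
\chi(W)=\min\left\{1,\;\inf_m\exp\left(m-W(f_m)-\|f_m\|_2^2/2\right)\right\}.
\]
By Markov's inequality,
$\PP(\chi<e^{-r})\leq e^{-r}\sum_m\exp(\|f_m\|_2^2-m)$, so $\EE\chi$ is bounded
below in terms of $C_1$ and $d$. For $h\geq0$, the Cameron--Martin formula gives
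\[
\EE\left[\chi(W)\,h(W+f_m)\right]\leq
e^m\,\EE\left[e^{-W(f_m)-\|f_m\|_2^2/2}\,h(W+f_m)\right]=e^m\,\EE\,h(W).
\]
Take $M$ independent of $W$ and $\epsilon=1/\EE e^M$. It follows that
$h\mapsto\EE h(W)-\epsilon\,\EE[\chi(W)h(W+f_M)]$ is a non-negative measure. Let
$(\iota,W^\circ)$ be independent of $M$, with $\PP(\iota=0,W^\circ\in\cdot)$
equal to this measure and
$\PP(\iota=1,W^\circ\in\cdot)=\epsilon\,\EE[\chi(W);W\in\cdot]$. Then
$W^\circ+\iota f_M$ is a white noise, and the law of $W^\circ$ is at most twice
that of $W$.

Attach an independent copy of $(\iota,W^\circ,M)$ to each $y\in Y$, and let $W_y$
be the resulting white noise translated to $y$. With a further independent white
noise $W_*$,
\[
\Big(1-\sum_y\eta(\cdot-y)^2\Big)^{1/2}W_*+\sum_y\eta(\cdot-y)\,W_y
\]
is again a white noise. Substitute it for $W$ in $Z=\kappa*W+Z_2$ to obtain
(\ref{e:split}). The sum over $y$ converges locally uniformly by (\ref{e:size}).
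\end{proof}

The set $Y$ may be random, for instance a Mat\'ern hard core process of type II.
Everything is then a translation equivariant function of $W_*$, $Z_2$ and the
independently marked process $Y$. These ingredients are independent and
stationary, and they are mixing if $c(x)\to0$ as $|x|\to\infty$. The same
therefore holds for any equivariant function of them and of additional Poisson
noise. If $c$, $\kappa$ and the $\phi_m$ are radial, the construction is also
isotropic.

\section{Stationary twins}
\label{S:main}

\begin{thm}
\label{t:main}
Under condition (A), for every $\lambda>0$ the log Gaussian Cox process $X$ has a
stationary twin such that
\begin{equation}
\label{e:order}
G'(1-u)>G(1-u)
\end{equation}
for all test functions $u$. In particular, $F'(t)<F(t)$ for all $t>0$. If $X$ is
ergodic, then for each $u$ there is a stationary ergodic twin that satisfies
(\ref{e:order}).
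\end{thm}

Location dependent thinning carries the result over to the setting of
\cite{Lies11}. For any intensity function that is bounded and bounded away from
zero, one obtains two intensity-reweighted moment stationary point processes with
the same $\xi_n$ whose inhomogeneous empty space functions differ at every $t>0$.

The idea of the proof is as follows. If $e^{k_m}$ were an affine function of
$m^4$, we could add a multiple of $w$ to the law of $M_y$ without affecting any
moment. Under (A), the $k_m$ may have to be entire, and we only achieve that
$e^{k_m}$ slightly exceeds an affine function. We therefore change the law of
$M_y$ only on the event that the excess has produced no points. The difficulty is
to do so at a positive density of sites, because a large bump multiplies the
excess of its neighbours. We order the sites and let each bump act additively on
the changes made before it. Positivity of the resulting measure rests on the
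following result, whose proof uses Dobrushin's induction for polymer models
\cite{Dobr96,SS05}.

Consider a finite directed graph, and say that $j$ {\em reaches\/} $l$ if there is
an edge from $j$ to $l$. A set $I$ of vertices is {\em closed\/} if it contains
every vertex that reaches one of its members.

\begin{prop}
\label{p:pos}
If vertex $j$ reaches at most $N_j$ vertices and has a real weight with
$|z_j|\leq2^{-N_j-1}$, then
$D(z)=\sum_{I\;{\rm closed}}\prod_{j\in I}z_j>0$.
\end{prop}

\begin{proof}
Write $z^A$ for $z$ with the weights in $A$ set to zero. We show, for all graphs
and by induction on the number of non-zero weights, that $D(z)>0$ and
$|D(z)/D(z^{\{l\}})-1|\leq1/2$ for every $l$. If all weights vanish, $D=1$.
Suppose $z_l\neq0$ and let $A$ be the smallest closed set containing $l$. Then
\[
D(z)-D(z^{\{l\}})=\tilde D\prod_{j\in A}z_j,
\]
where $\tilde D$ is the corresponding sum for the graph with $A$ deleted. Setting
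the weights of the vertices reached from $A$ to zero turns $\tilde D$ into
$D(z^A)$. By the induction hypothesis,
\[
0<\tilde D\leq2^{\sum_{j\in A}N_j}D(z^A)\leq
2^{\sum_{j\in A}N_j}\,2^{|A|-1}D(z^{\{l\}}),
\]
and the claim follows.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:main}:}
It suffices to treat test functions $u\leq1/2$, for we may construct a twin at
intensity $2\lambda$ and retain each of its points with probability $1/2$.

\paragraph{Step 1: almost affine bumps.}
By (A) there is a real, even Schwartz function $\kappa$, a constant multiple of
which is admissible, with $\hat\kappa=1$ near the origin. Choose a Schwartz
function $\kappa_0\geq0$, $\kappa_0\not\equiv0$, with $\kappa*\kappa_0=\kappa_0$.
For $L\geq1$ and $m\geq0$ put
\[
P(x)=L^{40d}+|x|^{40d}, \quad r(x)=(L+|x|)^{-9d}, \quad
h_m=\log(P+m^4), \quad v_m=\frac{rP}{P+m^4}.
\]
Until $L$ is fixed, constants depend on neither $L$ nor $m$. Let
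$\ell^{40d}=L^{40d}+m^4$. By scaling, the derivatives of $h_m$ of order $49d$ are
bounded by $C(\ell+|x|)^{-49d}$. Since $\kappa$ has integral one and all its other
moments vanish, Taylor's formula gives
\begin{equation}
\label{e:taylor}
|\kappa*h_m-h_m|\leq C(\ell+|x|)^{-49d}\leq Cv_m.
\end{equation}
The ratio $v_m(x-y)/v_m(x)$ and its inverse are bounded by a fixed polynomial in
$|y|$, so $\kappa_0*v_m\asymp v_m$. Define
\[
\Phi=e^{-\kappa*h_0}, \qquad \psi=P\,\Phi, \qquad
k_m=\kappa*\left(h_m-h_0+C_2\,\kappa_0*v_m\right).
\]
For a sufficiently large constant $C_2$,
\[
k_m-\log(\psi+m^4\Phi)=\kappa*h_m-h_m+C_2\,\kappa_0*v_m\asymp v_m.
\]
Also $|\log\psi|\leq Cr$ by (\ref{e:taylor}), so that
$\psi+m^4\Phi\asymp(P+m^4)/P$. As $v_m\leq1$, we conclude that
\begin{equation}
\label{e:excess}
e^{k_m}=\psi+m^4\Phi+e_m, \qquad e_m\asymp r.
\end{equation}
Let $s$ be a constant multiple of $r$ such that $e_m\leq s/2$ for all $m$. Now fix
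$L$ so large that $\psi\geq1/2$ and, for all separated $Y$,
\begin{equation}
\label{e:half}
\sum_{y\in Y}2s(x-y)\leq1/2.
\end{equation}

Condition (\ref{e:size}) holds. Indeed,
$0\leq h_m-h_0\leq\log(1+m^4|x|^{-40d})$, and by scaling the weighted integral of
the square of this bound is at most $Cm^{(3d+2)/(10d)}\leq Cm^{1/2}$. Furthermore
$|k_m|\leq m^4/P+Cr$.

Let $\delta_R(x)$ be the part of the sum in (\ref{e:half}) that comes from $|y|>R$.
For $|x|\leq R/2$ we have $\delta_R\leq CR^{-8d}$ and $\Phi/e_m\leq C$. For
$|x|>R/2$ we have $\Phi/e_m\leq CR^{-31d}$. Thus $m^4\Phi\,\delta_{R_m}\leq e_m/2$
if $R_m=C_3(1+m)^{1/(2d)}$ with $C_3\geq1$ large. Together with (\ref{e:half}),
this yields
\begin{equation}
\label{e:slack}
(m^4\Phi+e_m)\,\delta_{R_m}\leq e_m .
\end{equation}

\paragraph{Step 2: marking the excess points.}
Let $Y=(R_0+1){\mathbb Z}^d\cap[-n,n]^d$ and apply Proposition~\ref{p:bumps} with
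$\PP(M=m)=\pi_m\propto e^{-2m}$. Condition on $Z^\circ$ and the $\iota_y$. Number
the sites with $\iota_y=1$ as $y_1,\dots,y_N$, and for the time being condition
also on their values $M_1,\dots,M_N$. Write $\psi_j,\Phi_j,s_j$ for the translates
of $\psi,\Phi,s$ to $y_j$, and set
\[
g_j=e^{k_{M_j}(\cdot-y_j)}, \qquad \Gamma=\lambda e^{Z^\circ-\sigma^2/2}, \qquad
\Lambda=\Gamma\prod_jg_j, \qquad \Lambda_j=\Lambda/g_j,
\]
\[
p_j=\psi_j/g_j, \qquad \alpha_j=e_{M_j}(\cdot-y_j)/g_j, \qquad
\alpha'_j=s_j/g_j-\alpha_j.
\]
Then $0<p_j<1$ and $\alpha_j\leq\alpha_j'\leq2s_j$. Let $j$ reach $l$ if $l<j$ and
$|y_j-y_l|\leq R_{M_j}$. By (\ref{e:slack}),
\begin{equation}
\label{e:room}
(1-p_j)\sum_{l<j,\;l\;{\rm not\;reached\;by}\;j}2s_l\;\leq\;\alpha_j .
\end{equation}
For $I\subseteq\{1,\dots,N\}$ define
\[
\gamma_I=\sum_{l\in I}\alpha_l\prod_{j\in I,\;j>l}p_j ,
\]
and define $\gamma'_I$ in the same way from the $\alpha'_l$.

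We claim that for each $x$ there are sets $A_l=A_l(x)\subseteq[0,1]$ of length at
most $2s_l(x)$ such that
\begin{equation}
\label{e:cover}
\Big|\bigcup_{l\in I}A_l(x)\Big|=\gamma_I(x) \qquad\mbox{for every closed } I.
\end{equation}
Suppose this has been achieved for the graph on $\{1,\dots,j-1\}$. Choose
$K\subseteq[0,1]$ so that it takes the fraction $1-p_j$ of every atom of the algebra
generated by $A_1,\dots,A_{j-1}$. Let $A_j$ consist of the sets $K\cap A_l$ for the
$l<j$ not reached by $j$, together with enough of the complement of
$A_1\cup\dots\cup A_{j-1}$ to make $|A_j|=\alpha_j$. This is possible by
(\ref{e:room}) and (\ref{e:half}). Then replace $A_l$ by $A_l\setminus K$ for every
$l$ reached by $j$.

Let $I$ be closed in $\{1,\dots,j\}$. If $j\notin I$, then $I$ contains no site
reached by $j$, so its union is unchanged. If $j\in I$, let $U$ be the old union
over $I\setminus\{j\}$. The new union over $I$ is the disjoint union of $A_j$ and
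$U\setminus K$, and its length is $\alpha_j+p_j\gamma_{I\setminus\{j\}}=\gamma_I$.
This proves the claim. By always taking leftmost parts we obtain finite unions of
intervals that depend measurably on all parameters. The same argument gives sets
$A_l'(x)$ for $\gamma'$.

Let $\Pi$ and $\Pi'$ be independent Poisson processes on $\R^d\times[0,1]$ with
intensity measure $\Lambda(x)\,dx\,dv$, and realise $X$ as the projection of $\Pi$.
Call site $l$ {\em clean\/} if no point $(x,v)$ of $\Pi$ has $v\in A_l(x)$ and no
point of $\Pi'$ has $v\in A'_l(x)$. By (\ref{e:cover}), all sites of a closed set
$I$ are clean with probability $\exp[-\int\Lambda(\gamma_I+\gamma_I')]$. Given this
event, $X$ is a Poisson process with intensity function $\Lambda(1-\gamma_I)$.

\paragraph{Step 3: a change of measure.}
Site $j$ reaches at most $C(1+M_j)^{1/2}$ sites, and $|w_m|/\pi_m$ decays
exponentially. Hence there is an $\epsilon>0$, independent of $n$, such that
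\[
z_j=\epsilon\,\frac{w_{M_j}}{\pi_{M_j}}\,1\{j\mbox{ is clean}\}
\]
satisfies the hypothesis of Proposition~\ref{p:pos}. Thus $d\QQ=D(z)\,d\PP$ defines
a positive measure.

Consider the term of $D(z)$ indexed by a non-empty set $I$ with largest element $j$,
and put $H=I\setminus\{j\}$. Since $\gamma_I=\alpha_j+p_j\gamma_H$, and similarly
for $\gamma'$,
\begin{eqnarray}
\label{e:affine}
\Lambda(1-\gamma_I)&=&\Lambda_j\psi_j(1-\gamma_H)+M_j^4\,\Phi_j\Lambda_j,\\
\label{e:const}
\Lambda(\gamma_I+\gamma_I')&=&\Lambda_j\psi_j(\gamma_H+\gamma_H')+\Lambda_js_j.
\end{eqnarray}
Fix all $M_i$ with $i\neq j$. Whether $I$ is closed does not depend on $M_j$, because
$j\in I$. By (\ref{e:const}), neither does the probability that all sites of $I$ are
clean. By (\ref{e:affine}), the product densities of $X$ given that event are
polynomials in $M_j^4$. Averaging over $M_j$ now amounts to summing against $w$, so
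by (\ref{e:null}) the term contributes nothing to the total mass or to any product
density. All interchanges are justified since $|z_l|\leq1$ and $X$ has moments of
all orders. Only $I=\emptyset$ remains. Therefore $\QQ$ is a probability measure under
which $X$ has the product densities (\ref{e:rho}).

\paragraph{Step 4: the generating functional increases.}
Given $Z^\circ$ and the $\iota_y$, let $\QQ_j$ be the measure produced by Steps 2 and
3 after three changes: site $j$ is removed from the list, $\Gamma$ is replaced by
$\Gamma\psi_j$, and $z_l=0$ for $l>j$. By Step 3, $\QQ_j$ is a probability measure.
Under $\QQ_j$ the $M_l$ with $l>j$ keep their joint law, and the intensity function
of $X$ is the conditional $\PP$-expectation of $\Lambda_j\psi_j\leq\Lambda$.

A set $H\cup\{j\}$ with largest element $j$ is closed if and only if $j$ is not
reached and $H$ is closed in the shortened list. Grouping the terms of $D(z)$ by
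their largest element, (\ref{e:affine}) and (\ref{e:const}) give
\begin{equation}
\label{e:gain}
G_{\QQ}(1-u)-G(1-u)=\epsilon\,\EE\sum_{j=1}^N\int T_j\,d\QQ_j,
\end{equation}
where
\[
T_j=1\{j\mbox{ is not reached}\}\;e^{-\int\Lambda_js_j}\;
\vartheta\Big(\int u\,\Phi_j\Lambda_j\Big)\prod_{x\in X}(1-u(x))\;\geq\;0 .
\]

We need a lower bound that is uniform in $n$ and over the translates
$u_a=u(\cdot-a)$, $a\in[-n,n]^d$. Pick $y\in Y$ within distance $(R_0+1)\sqrt d$ of
$a$. Let $j$ be its index when $\iota_y=1$, and put $\nu=\EE[\iota_y\QQ_j]$. The
event that $j$ is not reached has $\nu$-measure at least $p_0p_*$, where
\[
p_*=\prod_{y'\in(R_0+1){\mathbb Z}^d\setminus\{0\}}\PP(R_M<|y'|)>0 .
\]
The other three factors of $T_j$ are controlled as follows.
\begin{itemize}
\item Under $\nu$ the intensity of $X$ is at most $\lambda$, and
$\prod_{x\in X}(1-u_a(x))\geq2^{-\#(X\cap\,{\rm supp}\,u_a)}$.
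\item Given the $M_l$, the points of $\Pi$ with $v\notin\bigcup_lA_l(x)$ are
independent of the weights $z_l$. In the model defining $\QQ_j$ they have intensity
at least $\Lambda_j\psi_j/2\geq\Lambda_j/4$, by (\ref{e:half}). Hence the
$\nu$-integral of $\int\Lambda_js_j$ is at most $4\lambda\int s$.
\item We have $\Lambda_j\geq\Gamma\prod_{l\neq j}\psi_l\geq\Gamma/C$, so by Jensen's
inequality
\[
\int u_a\Phi_j\Lambda_j\geq C^{-1}\exp\left[-\int u_a\,|\log\Gamma|\Big/\int u\right].
\]
The $\nu$-integral of $|\log\Gamma(x)|$ is at most $\EE|\log\Gamma(x)|$, which is
bounded by (\ref{e:size}) and (\ref{e:split}).
\end{itemize}
By Markov's inequality, these three factors are bounded away from zero outside a set
of $\nu$-measure $p_0p_*/2$. Consequently there is a $\delta(u)>0$, independent of $n$
and $a$, such that
\begin{equation}
\label{e:delta}
G_{\QQ}(1-u_a)\geq G(1-u)+\delta(u).
\end{equation}

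\paragraph{Step 5: the limit.}
Sample $X$ from $\QQ$ and translate it by an independent uniform vector in $[-n,n]^d$.
The resulting processes all have the product densities (\ref{e:rho}). They are
therefore tight, and all powers of their counts are uniformly integrable. Any
subsequential weak limit $X'$ as $n\to\infty$ is stationary and has the product
densities (\ref{e:rho}); in particular it is simple. All generating functionals
involved are $\lambda$-Lipschitz in $u\in L^1$, so they converge at every test
function. Now (\ref{e:order}) follows from (\ref{e:delta}).

Finally, let $X$ be ergodic, and let $S$ count the tuples of distinct points in a
product of rational boxes. The variance of a spatial average of $S$ depends on the
product densities only. It thus tends to zero for $X'$, as it does for $X$. By the mean
ergodic theorem, almost every ergodic component of $X'$ gives each of these countably
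many $S$ the same mean as $X$ does, and so has the product densities (\ref{e:rho}).
For given $u$, a set of components of positive measure satisfies (\ref{e:order}).
\hfill$\square$

\section{The $J$-function of a twin}
\label{S:J}

If $c\geq0$, then $J(t)\leq1$ for the log Gaussian Cox process, as shown in
\cite{Lies11} by an association argument. This is the usual sign of clustering. A twin,
whose $n$-point correlation functions are then all non-negative too, can give the
opposite indication.

\begin{thm}
\label{t:J}
Assume (C) and fix $t>0$. There are constants $c_n>0$ and, for every $\lambda\geq1$, a
stationary point process with product densities (\ref{e:rho}) such that
\[
J'(t)\geq c_n\lambda^n, \qquad n=1,2,\dots
\]
It is isotropic if $c$ is, and mixing if $c(x)\to0$.
\end{thm}

Consequently, no method of summing the series in Section~\ref{S:moment} can return the
$J$-function of every stationary mixing process, or even the sign of $J-1$.

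\mbox{}

\begin{proof}
For a large integer $q$ and small $a'>0$, the kernel with
$\hat\kappa=a'(1+|\omega|^2)^{-q}$ is admissible. Any smooth $k$ of compact support
equals $\kappa*\phi$ with $\phi=(1-\Delta)^qk/a'$. Let $\Psi$ be a smooth radial function
with values in $[0,1]$ that equals one on $B(0,1.1t)$ and vanishes outside $B(0,1.2t)$.
Let $h\geq0$, $h\not\equiv0$, be smooth, radial and supported in $B(0,0.1t)$. Put
\[
\Phi=\Psi^{32q}, \qquad b_m=1+(m^4-1)\Phi, \qquad
k_m=\log(b_m+h/\lambda)\quad(m\mbox{ odd}).
\]
For a multi-index with $1\leq|\beta|\leq2q$ we have
$|\partial^\beta\Phi|\leq C\Phi^{1-|\beta|/(32q)}$. Hence, for odd $m$,
$|\partial^\beta b_m|/b_m\leq Cm^{|\beta|/(8q)}$. All derivatives of $k_m$ up to order
$2q$ are therefore bounded by $Cm^{1/4}$, and (\ref{e:size}) holds uniformly in
$\lambda\geq1$.

Apply Proposition~\ref{p:bumps} with $M\sim\pi^{\rm odd}$ and a Mat\'ern process $Y$ with
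hard core distance $\max(1,5t)$. Write $\Gamma=\exp(Z^\circ-\sigma^2/2)$. In the ball
$B(y,1.2t)$ around a site with $\iota_y=1$, the process $X$ is the superposition of two
conditionally independent Poisson processes, with intensity functions
$\lambda\Gamma b_{M_y}(\cdot-y)$ and $\Gamma h(\cdot-y)$. If the second consists of exactly
one point, resample the first with $M_y$ replaced by an independent
$M_y'\sim\pi^{\rm even}$. Call the result $X'$.

Given $\Gamma$, the sites and the second processes, the $M_y$ are still independent with
law $\pi^{\rm odd}$. As $b_m$ is affine in $m^4$, Proposition~\ref{p:w} shows that $X'$
has the product densities (\ref{e:rho}). Stationarity, isotropy and mixing follow from the
remarks after Proposition~\ref{p:bumps}.

Call a site a {\em hole\/} if it was resampled and $M_y'=0$. Since $b_0$ vanishes on
$B(0,1.1t)$, the single point in a hole has no neighbour within distance $t$. The intensity
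of holes is bounded below uniformly in $\lambda$. Indeed, the event $\{\iota_y=1,M_y=1\}$
has probability bounded below, and on it $\int\Gamma h(\cdot-y)\asymp\int e^Zh(\cdot-y)$.
The law of the last variable is concentrated on $(0,\infty)$ and depends on neither
$\lambda$ nor $Y$. Thus
\[
\lambda\;\PP^{!0}(X'\cap B(0,t)=\emptyset)\geq1/C .
\]

It remains to bound $1-F'(t)$. Condition on $Y$. At most one of the balls $B(y,1.2t)$ meets
$B(0,t)$, so on $B(0,t)$ the law of $Z^\circ$ is at most twice that of $Z$. If no site has
$|y|\leq0.9t$, then $B(0,t)$ contains a ball of radius $t/3$ that avoids all $B(y,1.2t)$,
and there $X'$ is conditionally Poisson with intensity $\lambda\Gamma$. If some site has
$|y|\leq0.9t$, then either it is a hole and its point lies in $B(0,t)$, or $X'$ contains a
conditionally Poisson process of intensity at least $\lambda\Gamma$ on $B(0,t)$. In all
cases,
\[
1-F'(t)\leq2\,\EE\exp\left[-\lambda\int_{B(0,t/3)}e^{Z(x)-\sigma^2/2}\,dx\right].
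\]
By Jensen's inequality, the integral is bounded below by a lognormal variable. Since
$e^{-v}\leq n!\,v^{-n}$, the right hand side is $O(\lambda^{-n})$ for every $n$.
\end{proof}

\section{Twins that are Cox processes}
\label{S:cox}

The product densities of a Cox process are the moment densities of its driving measure. A
Cox twin therefore exists if and only if the lognormal random measure is not determined by
its moments. Unlike the problem for point processes, this depends on the high frequencies.

\begin{thm}
\label{t:cox}
Under condition (B), $X$ has a stationary twin that is a Cox process and satisfies
(\ref{e:order}) for all test functions. It is isotropic if $c$ is, and mixing if $c(x)\to0$.
\end{thm}

\begin{proof}
Let $d\theta$ be the uniform distribution on the unit sphere. As
$\int e^{b\omega\cdot\theta}d\theta\geq e^{b|\omega|/2}/C$, the kernel with
$\hat\kappa=a'/\int e^{b\omega\cdot\theta}d\theta$ is admissible for small $a'>0$. Put
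$\Phi(x)=(L^2+x\cdot x)^{-20d}$ and $k_m=\log(1+m^4\Phi)$. For large $L$, on the tube
$\{x+iy:|y|\leq2b\}$ we have $|\arg\Phi|\leq\pi/4$ and $|\Phi(x+iy)|\leq2\Phi(x)$. So $k_m$
is holomorphic there, with $|k_m(x+iy)|\leq Ck_m(x)$. A shift of contour in the Fourier
integral shows that $k_m=\kappa*\phi_m$ for the real function
\[
\phi_m(x)=\frac1{a'}\int k_m(x+ib\theta)\,d\theta .
\]
Condition (\ref{e:size}) follows by scaling, as in Step 1 above.

Apply Proposition~\ref{p:bumps} with $M\sim\pi^{\rm odd}$ and a Mat\'ern process $Y$. Then
\[
\Lambda=\lambda e^{Z^\circ-\sigma^2/2}\prod_{y\in Y:\;\iota_y=1}
\left(1+M_y^4\,\Phi(\cdot-y)\right).
\]
Define $\Lambda'$ by replacing the $M_y$ by independent $M_y'\sim\pi^{\rm even}$. Given
$Z^\circ$ and the sites, mixed moments factorise over $y$ by monotone convergence, and
corresponding factors agree by (\ref{e:null}). So $\Lambda'$ has the same moments as
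$\Lambda$.

To prove (\ref{e:order}), replace the $M_y$ one at a time. Given all other variables,
$\int u\Lambda=v_0+v_1M_y^4$ with $v_1>0$. Each replacement therefore increases the
conditional mean of $\exp(-\int u\Lambda)$ by a positive multiple of $\vartheta(v_1)$. The
products converge locally uniformly, so dominated convergence completes the proof.
\end{proof}

Condition (B) cannot be replaced by (A).

\begin{thm}
\label{t:det}
There is an absolute constant $\epsilon_0>0$ with the following property. Suppose that $\mu$
is supported in $B(0,K)$ and that, for some unit vector $e$,
\begin{equation}
\label{e:small}
K\,\limsup_{L\to\infty}\;L\;{\rm Var}\left(\frac1{2L}\int_{-L}^LZ(xe)\,dx\right)<\epsilon_0 .
\end{equation}
Then every real random field with the same mixed moments as $e^Z$ has the same
finite-dimensional distributions as $e^Z$, and no twin of $X$ is a Cox process.
\end{thm}

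Note that the field is determined by its moments although none of the variables $e^{Z(x)}$
is. The proof uses Chebyshev's equal weight quadrature with complex nodes to show that
polynomials are dense. The passage from density to determinacy is in the spirit of
\cite{BC81,Pete82}.

\mbox{}

\begin{proof}
Put $\theta=\exp(7)$ and $\epsilon_0=1/(1600\,\theta)$. We first show that polynomials in the
variables $e^{Z(x)}$ are dense in $L^4$. Let $\Psi\in L^{4/3}$ be a function of $Z$ that
annihilates them. For $\xi$ in the complex closed linear span of $Z$ in $L^2$, set
\[
g(\xi)=\EE\left[\Psi\exp\left(\xi-\EE\xi^2/2\right)\right].
\]
The function $g$ is entire, and $|g(\xi)|\leq C\exp(2\|\xi\|^2)$ by H\"older's inequality. Let
${\cal N}$ be the set of $\xi$ such that $g(\xi+Z(x_1)+\dots+Z(x_n))=0$ for all $n\geq0$ and all
$x_i\in\R^d$. Then $0\in{\cal N}$, and ${\cal N}$ is closed under addition of any $Z(x)$. We claim
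that
\begin{equation}
\label{e:claim}
g(\xi+aZ(x_0))=0 \qquad\mbox{for } \xi\in{\cal N},\;a\in\R,\;x_0\in\R^d .
\end{equation}
This implies $\xi+aZ(x_0)\in{\cal N}$. By induction $g$ then vanishes on all finite real linear
combinations of the $Z(x)$, and $\Psi=0$ by uniqueness of Laplace transforms.

To prove (\ref{e:claim}), take $x_0=0$ without loss of generality and abbreviate $Z(ze)$ to
$Z(z)$. By the spectral representation, $Z(z)$ extends to an entire $L^2$-valued function with
$\|Z'(z)\|\leq\sigma K\exp(K|z|)$. By analyticity, $g(\xi+\sum_iZ(z_i))=0$ for all complex $z_i$.
For a large integer $N\geq|a|$, let
\[
R=\frac NK, \quad L=\frac R{2\theta}, \quad \bar Z=\frac1{2L}\int_{-L}^LZ(x)\,dx, \quad
\zeta(s)=aZ(0)+(s-a)\bar Z,
\]
and put $\varphi(s)=g(\xi+\zeta(s))$. By (\ref{e:small}), $\|\bar Z\|^2\leq2\theta\epsilon_0/N$.
Within unit distance of $\xi+\zeta(s)$, $|s|\leq10N$, squared norms are therefore at most
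$C+400\,\theta\epsilon_0N$, so that
\begin{equation}
\label{e:gbound}
|g|\leq C\exp(N/2).
\end{equation}

Fix an integer $n$ with $N<n\leq2N$, and define for $|z|>L$
\[
U(z)=\exp\left[\frac{n-a}{2L}\int_{-L}^L\log(1-x/z)\,dx\right].
\]
Pairing $x$ with $-x$ shows that $|\log U|\leq n$ on $|z|\geq2L$. Let $U_n$ be the Taylor
polynomial of $U$ of degree $n$ in $1/z$. By Cauchy's estimates,
$|U_n/U-1|\leq\exp(2n)\,\theta^{-n}=\exp(-5n)$ on $|z|\geq R$. The zeros $z_1,\dots,z_n$ of the
monic polynomial $z^nU_n(z)$ thus lie in $|z|<R$. The residue theorem and an integration by parts
give
\[
\sum_{i=1}^nZ(z_i)-\zeta(n)=-\frac1{2\pi i}\oint_{|z|=R}Z'(z)\log\frac{U_n(z)}{U(z)}\,dz ,
\]
which has norm at most $2\sigma N\exp(-4N)$. Since $g(\xi+\sum_iZ(z_i))=0$, Schwarz's lemma and
(\ref{e:gbound}) yield $|\varphi(n)|\leq CN\exp(-7N/2)$.

Now extrapolate to $s=0$. With $\Omega(s)=\prod_{n=N+1}^{2N}(s-n)$ and Lagrange basis polynomials
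$l_n$, Hermite's formula reads
\[
\varphi(0)=\sum_{n=N+1}^{2N}l_n(0)\,\varphi(n)+
\frac1{2\pi i}\oint_{|s|=10N}\frac{\Omega(0)\,\varphi(s)}{\Omega(s)\,s}\,ds .
\]
Here $\sum_n|l_n(0)|\leq\binom{2N}N2^{N-1}\leq8^N$ and $|\Omega(0)/\Omega(s)|\leq4^{-N}$. Both terms
therefore tend to zero as $N\to\infty$. As $\varphi(0)=g(\xi+aZ(0)-a\bar Z)$ and $\bar Z\to0$, claim
(\ref{e:claim}) follows.

Next, let $V$ be a field with the same mixed moments as $e^Z$. The map $p(e^Z)\mapsto p(V)$ on
polynomials extends to an isometry $T$ between the $L^2$-spaces, with $T1=1$. Approximating
$f\in L^4$ by polynomials in $L^4$, we find $T(e^{Z(x)}f)=V(x)\,Tf$. By induction, for non-real
$z_j$,
\[
T\prod_j\left(e^{Z(x_j)}-z_j\right)^{-1}=\prod_j\left(V(x_j)-z_j\right)^{-1}.
\]
The two products thus have equal expectations, and these expectations determine the
finite-dimensional distributions.

Finally, let a Cox process with product densities (\ref{e:rho}) be driven by a random measure
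$\Lambda'$. As $r\to0$, the averages $\Lambda'(B(x,r))/|B(x,r)|$ are Cauchy in every $L^{2n}$, because
this is a statement about moments that holds for $\Lambda$. Their limits form a field with the mixed
moments of $\Lambda$, and hence with its finite-dimensional distributions. For the same reason,
$\int f\,d\Lambda'$ is the $L^2$-limit of Riemann sums of this field for continuous $f$ of compact
support. So $\Lambda'$ is distributed as $\Lambda(x)\,dx$.
\end{proof}

\section{Theoretical examples}
\label{S:theo}

\subsection{Mat\'ern and powered exponential covariances}

The Mat\'ern spectral density with smoothness $\nu$ is, up to scaling,
$(1+|\omega|^2)^{-\nu-d/2}$. For $c(x)=\sigma^2\exp(-|x|^\alpha)$ with $0<\alpha<2$, the spectral
density is an isotropic stable density, which is positive and has a power tail. Both satisfy (C), so
Theorems~\ref{t:main}--\ref{t:cox} apply. This includes the exponential covariance used in the
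simulations of \cite{Lies11} and singled out in \cite{CMW17}.

\subsection{Rational quadratic covariance}

For $c(x)=\sigma^2(1+|x|^2)^{-\beta}$, $\beta>0$, the spectral density is positive and decays like a
power of $|\omega|$ times $e^{-|\omega|}$. Condition (B) holds, and there is an isotropic mixing Cox
twin even though the field is real analytic.

\subsection{Gaussian and spherical covariances}

If $c$ is integrable and $\int c>0$, the spectral density is continuous and positive at the origin.
Theorem~\ref{t:main} then provides a stationary ergodic twin. The Gaussian and spherical models are of
this type.

\subsection{A band-limited covariance}

Let $c(x)=\sigma^2\prod_{i=1}^d(\sin x_i/x_i)^2$. This function is non-negative and integrable, so (A)
holds. With $K=2\sqrt d$ and $e$ a coordinate vector, the left hand side of (\ref{e:small}) equals
$\pi\sqrt d\,\sigma^2$. For small $\sigma$, the log Gaussian Cox process therefore has stationary
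ergodic twins at every intensity, and none of them is a Cox process.

\section{Summary and extensions}

We have shown that the full hierarchy of correlation functions fails to identify a log Gaussian Cox
process under the mild condition (A), and that under (C) it fails to distinguish $J\leq1$ from $J>1$.
For such models the inhomogeneous $J$-function should be defined by the generating functional
representation of \cite{Lies11}, which contains information that the correlation functions lack.

Several questions remain open. We do not know whether (A) can be dropped from Theorem~\ref{t:main}, or
whether the twin constructed there can be taken to be mixing. Within the class of Cox processes,
Theorems~\ref{t:cox} and \ref{t:det} leave a gap that contains the Gaussian covariance and
band-limited fields of large variance. No attempt was made to optimise $\epsilon_0$, and it would be
interesting to know whether there is a critical variance above which a band-limited lognormal field
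ceases to be determined by its moments.

\end{document}
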